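\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cO}{\mathcal{O}}

\title{Online Power Management with Hard Deadlines on a Fixed Number
of Processor Types: Tight Bounds under Speed Augmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online power-down scheduling with hard deadlines on heterogeneous
processors. There are $K$ processor types in unlimited supply. Each has its own
speed, its own wake-up energy, and its own power, which is drawn whenever the
processor is on. Jobs have arbitrary sizes and windows, and may be preempted
and migrated. Let $\rho\ge1$ be the largest factor by which a type is both
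faster and costlier to wake than a less energy-efficient type.

We first show that two types already rule out a constant competitive factor.
There are two-type platforms on which every online algorithm has factor
$\Omega(\sqrt{\log\rho})$, even with randomization and any constant speed-up.
We then give a deterministic algorithm that, with speed $1+\varepsilon$, is
$O(K^6/\varepsilon^5+K^4\sqrt{\log\rho}/\varepsilon^2)$-competitive on every
platform. For fixed $K\ge2$ and $\varepsilon$, the optimal worst-case factor is
therefore $\Theta(\sqrt{\log\rho})$. No extra speed is needed if every job has
constant relative slack on the slowest type.
\end{abstract}

\section{Introduction}

A computing system saves energy by switching off processors it does not need,
but it pays to wake them again. Many systems contain several kinds of
processors, such as small cores next to an accelerator, or old servers next to
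new ones. Their scheduler has two ways to save energy.
\emph{(1) Procrastination:} it can delay jobs so that many of them share one
wake-up. \emph{(2) Racing to idle:} it can wake a fast and efficient processor,
finish the work quickly, and switch the processor off. The two interact. A job
that waits for a fast processor soon becomes too urgent for a slow one.

For identical processors, the power-down problem with deadlines has been studied
extensively. Baptiste et al.~\cite{BCD} solved the offline problem on one
processor, and Antoniadis et al.~\cite{AGKK} gave a constant approximation for
several. Online, Chen et al.~\cite{CKLRW} considered inputs that fit on one
processor. They gave a $4$-competitive strategy using two processors, and a lower
bound of $2.06$. Liang et al.~\cite{LIL} improved these bounds to $3$ and $2.1$.
Bidlingmaier~\cite{Bid} recently treated arbitrary migratory jobs on an unlimited
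supply of identical processors. His reduction to online machine minimization
gives the factor $O(\log\log m)$, where $m$ is the number of processors needed
offline.

Racing to idle has mostly been studied on one speed-scalable processor with a
sleep state~\cite{ISG,AA}. In that model, a higher speed carries no additional
wake-up cost. Chen et al.~\cite{CKLRW} close by asking how an online scheduler
should weigh postponing jobs against speeding up.

The online results that we know for heterogeneous processors concern other
settings. Albers and Quedenfeld~\cite{AQ} showed that $2K$ is the optimal
deterministic factor for $K$ server types when demand must be served at once.
Their problem is related to Meyerson's parking permit problem~\cite{Mey}.
Calinescu et al.~\cite{CDKZ} obtained a constant factor for busy time scheduling
of equal-length jobs on machines of different capacities and costs. M\"acker et
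al.~\cite{MMMR} studied two machine types with set-up delays and type-dependent
job sizes, and obtained factors linear in the ratio of the rental prices.

\paragraph{Our Focus and Contribution.}
We consider arbitrary jobs on $K$ processor types with arbitrary speeds, powers
and wake-up energies. For fixed $K$ and speed $1+\varepsilon$, we determine the
worst-case competitive factor in terms of one parameter of the platform, its
\emph{racing index} $\rho$ (Definition~\ref{def:rho}).

First, we prove a lower bound of $\Omega(\sqrt{\log\rho})$ for two types. It holds
for randomized algorithms with any constant speed-up, on inputs that fit on a
single fast processor. So the constant factors known for identical processors
cannot be extended even to two types.

Second, we give a deterministic $(1+\varepsilon)$-speed algorithm with factor
\[
O\big(K^6/\varepsilon^5+K^4\sqrt{\log\rho}/\varepsilon^2\big).
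\]
This does not depend on the number, sizes or windows of the jobs, and it matches
the lower bound for fixed $K\ge2$ and $\varepsilon$. If all speeds are equal, or
if faster types are never more efficient, then $\rho=1$ and the factor depends
only on $K$ and $\varepsilon$.

The model has some restrictions. Processors are in unlimited supply, jobs may
migrate, and a processor draws the same power whether busy or idle, all as
in~\cite{Bid}. The speed of a type is the same for all jobs. We have not optimized
the dependence on $K$ and $\varepsilon$, and we make no claim about running time.
Proofs omitted from the main text appear in full in the appendix.

\section{Notations and Problem Definition}

\paragraph{The Jobs.}
A job $j$ has an arrival time $a_j\ge0$, a deadline $d_j$ and a workload $c_j>0$,
all revealed at time $a_j$. Its \emph{window} is $[a_j,d_j]$, of length
$w_j=d_j-a_j$. For a set $G$ of jobs, $c(G)$ is its total workload. Inputs are
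finite.

\paragraph{Energy Consumption.}
A \emph{platform} has $K$ types of processors, each in unlimited supply. Type $i$
has speed $s_i>0$, power $\psi_i>0$ and wake-up energy $E_i>0$. All processors are
initially off. Waking a processor of type $i$ and keeping it on for time $x$
costs $E_i+\psi_ix$. The \emph{break-even time} of type $i$ is $B_i=E_i/\psi_i$,
and its energy per unit of work is $\eta_i=\psi_i/s_i$.

\begin{definition}\label{def:rho}
Types $(i,f)$ form a \emph{racing pair} if $s_f>s_i$, $\eta_f<\eta_i$ and
$E_f>E_i$. The \emph{racing index} $\rho$ is the maximum of
$\min\{s_f/s_i,\;E_f/E_i\}$ over all racing pairs. It is $1$ if there is no such
pair.
\end{definition}

\paragraph{Job Scheduling.}
A processor of type $i$ that is on can work on one job at rate $s_i$. A job can be
preempted and resumed on any processor, but it uses at most one processor at a
time. A schedule is \emph{feasible} if every job receives its workload within its
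window. We assume $c_j\le w_j\max_is_i$ for all $j$, so that a feasible schedule
exists.

\begin{definition}
An online algorithm has \emph{speed} $\sigma\ge1$ if its processors of type $i$
work at rate $\sigma s_i$, with unchanged $\psi_i$ and $E_i$. It is
\emph{$\alpha$-competitive} if it always meets all deadlines and its expected
energy is at most $\alpha$ times that of any feasible schedule at the original
speeds. The platform is known in advance, and the adversary is oblivious.
\end{definition}

\section{Problem Lower Bound}\label{sec:lb}

Fix an integer $\sigma\ge1$ and let $q=6\sigma$. For sufficiently large $\rho$,
let $R$ be the largest positive integer such that
\[
Nq^{N+1}\le\rho,\qquad\text{where } N=2\sigma R^2 .
\]
The platform has two types:
\[
\text{slow: }(s,\psi,E)=(1,\;1/R,\;1/\rho),\qquad
\text{fast: }(s,\psi,E)=(\rho,\;q^{N+1},\;1).
\]
The fast type uses at most $1/N<1/R$ energy per unit of work. Hence the racing
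index is exactly $\rho$.

Let $\Pi$ be a randomized online algorithm of speed at most $\sigma$ that meets
all deadlines. Put $v_n=q^{-n}$ and $x_1=0$. The adversary plays $N$ rounds. In
round $n$ it releases $q^n$ jobs, each with workload $v_n$ and window
$[x_n+v_n,\;x_n+2v_n]$. Their total workload is $1$. Let
\[
t_n=x_n+2v_n-\frac{v_n}{2\sigma},
\]
and let $A_n$ be the event that $\Pi$ spends at least $1/(4\sigma R)$ energy
during $[x_n,t_n)$.

\smallskip
\noindent\textbf{Case (1):} If $\Pr[A_n]\ge1/2$, set $x_{n+1}=t_n$. The later rounds
are then played inside the current window.

\noindent\textbf{Case (2):} Otherwise, set $x_{n+1}=x_n+2v_n$. The later rounds are
then played after the current window.
\smallskip

Later jobs arrive after $t_n$ in both cases, so $\Pr[A_n]$ is determined by the
first $n$ rounds. The input does not depend on the outcomes of the random choices
of $\Pi$. Let $u$ be the number of rounds in Case~(2).

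\begin{lemma}\label{lem:lb-alg}
The expected energy of $\Pi$ is at least $(R+u)/4$.
\end{lemma}

\begin{lemma}\label{lem:lb-opt}
The input has a feasible schedule of energy at most $2(R+u)/R$. It is also
feasible on one fast processor.
\end{lemma}

The ratio of the two bounds is $R/8$, which gives the following theorem.

\begin{theorem}\label{thm:lb}
For every $\sigma\ge1$ and every sufficiently large $\rho$, there is a platform
with two types and racing index $\rho$ on which every randomized online algorithm
of speed at most $\sigma$ has competitive factor
\[
\Omega\left(\sqrt{\frac{\log\rho}{\sigma\log(2\sigma)}}\right).
\]
\end{theorem}

\section{Online Scheduling}

Fix $0<\varepsilon\le1$, and put
\[
\delta=\varepsilon/12,\qquad \gamma=\lceil16/\delta^3\rceil,\qquad
h=\sqrt{1+\log_2\rho}.
\]
Our algorithm has speed $1+\varepsilon$, which is at least
$(1+\delta)/(1-5\delta)$. All constants hidden by $O(\cdot)$ are absolute.

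\paragraph{Common Approaches and Bad Examples.}
A natural rule is to delay the jobs and then run them on whichever type is
cheapest for them. Take the platform of Section~\ref{sec:lb} with the slow power
raised to $1/4$. On $\Theta(\log\rho)$ nested rounds, this rule pays a constant per
round, while one fast wake-up would serve all rounds. The opposite rule, which
always waits for the fast type, fails on isolated cheap rounds.

A second difficulty comes from types with a long break-even time. Once on, such a
processor offers nearly free capacity. If we fill it with jobs that are cheap to
serve elsewhere, it is unavailable for later jobs that each need a wake-up.

\paragraph{Our Main Idea.}
We treat these difficulties in two stages. A \emph{filter} runs jobs on processors
that stay on for a long time, and expels jobs when it is overloaded. We show that
the expelled jobs are cheap to serve offline, even though their windows have
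become shorter. A \emph{dispatcher} then serves the expelled jobs. It lets a job
wait for a type with wake-up energy $E$ once the jobs up to it in deadline order
would cost about $E/h$ on types that are cheaper to wake. A useless wake-up then
loses a factor $h$. Hesitating costs about $E/h$ on each of $O(h^2)$ time scales,
which also loses a factor $h$.

Several ingredients come from earlier work. Our anchors adapt the energy-efficient
anchors of~\cite{CKLRW}. The use of earliest-deadline-first (EDF) with extra
resources on jobs with slack goes back to~\cite{PSTW,CMS}. Moving requests through
doubling budgets in deadline order resembles~\cite{AT}. Lower bounds from disjoint
intervals at each cost level appear in~\cite{CDKZ}, and our rule for waking
long-lived processors is in the spirit of~\cite{Mey}.

\subsection{Our Algorithm}

Let $T_i$ be the integer power of two in $[B_i/\delta,\;2B_i/\delta)$. Type $i$ is
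\emph{eligible} for job $j$ if $c_j\le(1+\delta)s_iw_j$. At our speed,
\begin{equation}\label{eq:slack}
\text{job $j$ needs at most $(1-5\delta)w_j$ time on any eligible type.}
\end{equation}
An eligible type $i$ is a \emph{pool type} for $j$ if $w_j\le T_i$, and a
\emph{batch type} otherwise. Jobs with the same pool types and the same batch
types form a \emph{class}. Both definitions are threshold conditions, so there are
at most $K(K+1)$ classes. Each class gets its own processors. From now on we fix
one class.

Number its batch types $1,\dots,r$ so that $E_1\le\dots\le E_r$. Let
$\bar\eta_k=\min_{i\le k}\eta_i$ and $\bar\eta_0=\infty$.

\paragraph{Plans.}
A \emph{plan} is a finite set of \emph{points} $(i,z)$, where $i$ is a batch type
and $z$ is a time. Such a point costs $E_i$. Under a plan, a job \emph{pays} its
workload times the least $\eta_i$ of a point in its window, or $\infty$ if there is
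none. For a set $X$ of jobs, $C(X)$ is the minimum over all plans of the point
costs plus the payments. Points can be restricted to deadlines, so $C(X)$ is a
minimum over finitely many plans. The function $C$ is monotone and subadditive,
and $C(\emptyset)=0$.

When a job $j$ is \emph{expelled} at time $t_j$, it passes to the dispatcher. In
evaluating $C$, we give an expelled job the window $[t_j,d_j]$ and its full
workload $c_j$. If the class has no pool type, every job is expelled on arrival.
Otherwise jobs first enter a filter.

\paragraph{The Filter.}
A filter of \emph{capacity} $Q\ge0$ has pools $0,\dots,r$. Each pool consists of
processors of pool types that are on and whose original speeds sum to $\gamma Q$.
A pool runs its unfinished jobs of earliest deadline, one per processor.

Let $I_j=[d_j-w_j/\delta,\;d_j]$. A job $j$ of a set $G$ is \emph{heavy in $G$} if
the jobs of $G$ whose original windows lie in $I_j$ have total workload greater
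than $(8/\delta)Q|I_j|$.

To \emph{check} pool $k$, let $G$ be the set of all jobs that have arrived since
the last reset of level greater than $k$, or since the start of the filter if there
was none. This includes finished and expelled jobs. We expel every unfinished job
of pool $k$ that is heavy in $G$. The filter takes two kinds of \emph{steps}.
\begin{itemize}
\item[(A)] \emph{Arrival.} Put the new job in pool $0$ and check pool $0$.
\item[(B)] \emph{Reset of level $k\in\{1,\dots,r\}$.} Move the unfinished jobs of
pools $0,\dots,k-1$ to pool $k$ and check pool $k$.
\end{itemize}
The resets of level at least $k$ divide the run into \emph{$k$-periods}, the last
of which is unbounded. Consider the jobs expelled so far in the current $k$-period
from pools below $k$. Level $k$ is \emph{due} at time $t$ if those among them with
deadline at most $t$ have total workload greater than $E_k/\bar\eta_{k-1}$. As soon
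as some level is due, the filter makes one reset, at the highest due level. It does
so before handling arrivals at the same time.

\paragraph{Supplying the Filters.}
For a pool type $i$, the intervals $[nT_i,(n+1)T_i)$, $n=0,1,\dots$, are its
\emph{cells}. The cells of a pool type with the smallest $T_i$ are called
\emph{blocks}. A block lies in one cell of each pool type.

Each cell has a budget, initially $0$. Whenever the budget of a cell of type $i$
reaches a positive multiple of $E_i$, we wake a \emph{unit} of $2K\gamma$
processors of type $i$. They stay on until the end of the next cell. Let $m_i$ be
the number of units of the current cell of type $i$, and let $S=\sum_im_is_i$.

A block is divided into \emph{epochs}. Each epoch has a new filter and its own
budget $\theta$, initially $0$. The first epoch of a block receives all existing
units of the current cells. Each later epoch receives the units woken during the
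preceding epoch. The capacity $Q$ of the filter is the sum of $s_i$ over the units
received. Each unit gives $\gamma$ processors to each of the $r+1\le K$ pools, taken
from one half of the unit in even blocks and from the other half in odd blocks.

Let $S_0$ be the value of $S$ at the start of the epoch. Before each step, let $X^+$
be the set of jobs that this filter will have expelled if the step is taken. If
$\theta<C(X^+)$, we raise $\theta$ and the budgets of all current cells at the same
rate, with no time passing.
\begin{itemize}
\item[(C)] If $S$ becomes positive and at least $2S_0$, the epoch ends at once and
the step is not taken. A new epoch starts. If the step was an arrival, it is tried
again there.
\item[(D)] Otherwise, the step is taken as soon as $\theta\ge C(X^+)$.
\end{itemize}
An epoch also ends with its block. The filter of an ended epoch takes no further
steps, and its pools finish their jobs. Rule (C) ensures $Q\ge S_0/2$ in every
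epoch. A single job is not heavy in a new filter of positive capacity, so an
arrival is tried at most twice.

\paragraph{The Dispatcher.}
If $r=0$, then $C$ is infinite on nonempty sets, and no job is ever expelled. Assume
$r\ge1$. The \emph{rank} of batch type $i$ is the least integer $\ell\ge0$ with
$E_i\le2^\ell E_1$. Let $i(\ell)$ be a type of least $\eta$ among those of rank at
most $\ell$. Let $L$ be the least level with $\eta_{i(L)}=\bar\eta_r$.

The dispatcher has buckets $0,\dots,L$, with thresholds
\[
b_\ell=2^\ell E_1/h .
\]
The \emph{weight} of job $j$ at level $\ell$ is $\eta_{i(\ell)}c_j$. Let
$p_{ij}\le c_j/s_i$ be the time that we need on type $i$ for the work of $j$
remaining at time $t_j$. Define
\[
B^{(\ell)}=\max_{\ell\le\ell'\le L}B_{i(\ell')},\qquad
\lambda_j^\ell=3B^{(\ell)}+\max_{\ell\le\ell'\le L}p_{i(\ell')j}.
\]
Let $g_j^\ell$ be the integer power of two in
$(\delta\lambda_j^\ell/2,\;\delta\lambda_j^\ell]$. The \emph{anchor} of $j$ at level
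$\ell$ is the largest multiple of $g_j^\ell$ that is at most $d_j-\lambda_j^\ell$.

At each time, after all filter steps, the dispatcher applies the following rules
in order.
\begin{itemize}
\item[(E)] \emph{Insertion.} Each newly expelled job is offered to bucket $0$.
Bucket $L$ keeps every job offered to it. A bucket $\ell<L$ passes a job of weight
greater than $b_\ell$ directly to bucket $\ell+1$, and adds any other job to its
contents. If its total weight is then at least $b_\ell$, it keeps the shortest
prefix in deadline order of weight at least $b_\ell$, and passes the rest to bucket
$\ell+1$.
\item[(F)] \emph{Flush.} If some job has reached its anchor for the bucket it is
in, let $\ell$ be the highest such bucket. Empty buckets $0,\dots,\ell$. We call
this a flush of level $\ell$. A job removed from bucket $\ell'$ is \emph{committed
at level $\ell'$}.
\item[(G)] \emph{Execution.} A job $j$ committed at level $\ell$ runs on type
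$i=i(\ell)$. If $p_{ij}\ge B_i$, it starts at once on a new processor. Otherwise it
joins list $\ell$, and its \emph{start limit} is the largest multiple of $B_i$ that
is at most $d_j-2B_i$. When a job of the list reaches its start limit, the whole
list is run as one \emph{batch}. We fill new processors one by one, moving to the
next as soon as the assigned processing time reaches $B_i$. All of them start at
once, and each is switched off when its work is done.
\end{itemize}

\subsection{The Analysis}

We begin with feasibility.

\begin{lemma}\label{lem:wait}
In any filter, job $j$ spends at most $\delta w_j$ time in the pools without
running. If $j$ is expelled, then $d_j-t_j\ge p_{ij}+4\delta w_j$ for every eligible
type $i$.
\end{lemma}

\begin{lemma}\label{lem:feasible}
The algorithm meets every deadline.
\end{lemma}

Fix any feasible offline schedule $\cO$ of the whole input, and let $\OPT$ be its
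energy. Let $y_j$ be the work that $\cO$ does on job $j$ using batch types. For a set
$G$ of jobs of the class, let $Y(G)$ consist of the jobs of $G$ with $y_j>0$, with
their original windows and with workloads $y_j$.

For a cell $c$ of a pool type $i$, let $m^*_{i,c}$ be the number of on-intervals of
type $i$ in $\cO$ that meet $c$ or the next cell. For a block, let
$S^*=\sum_is_im^*_{i,c_i}$, where $c_i$ is the cell of type $i$ containing the block.
The jobs \emph{of} a block are those that arrive in it. Throughout their windows,
the pool-type processors that are on in $\cO$ have total speed at most $S^*$.

\begin{lemma}\label{lem:offline}
\begin{itemize}
\item[(i)] $\cO$ does at least $\delta c_j/2$ work on each job $j$ using eligible
types.
\item[(ii)] If $G$ is the whole class, then $C(Y(G))\le2\,\OPT$. If $G_n$ is the set
of jobs of block $n$, then $\sum_nC(Y(G_n))\le4\,\OPT$.
\item[(iii)] $\sum_{i,c}m^*_{i,c}E_i\le3\,\OPT$.
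\end{itemize}
\end{lemma}

The next two lemmas show that a filter of sufficient capacity expels only a cheap
set of jobs.

\begin{lemma}\label{lem:heavy}
Let $G$ be a set of jobs of one block, and let $Q\ge S^*$. Let $H\subseteq G$ consist
of jobs that are heavy in $G$ and have deadlines at most $t\le\infty$. Then
\[
c(H)\le\frac4\delta\sum_{j\in G:\;d_j\le t}y_j .
\]
\end{lemma}

\begin{lemma}\label{lem:filter}
Run a filter of capacity $Q\ge S^*$ on a set $G$ of jobs of one block, taking all its
steps and never stopping it. The set $X$ that it expels satisfies
$C(X)\le(8K/\delta)\,C(Y(G))$.
\end{lemma}

From now on, $X$ is the set of all jobs of the class that the algorithm expels.

\begin{lemma}\label{lem:budget}
We have $C(X)=O(K^2/\delta)\cdot\OPT$. The units consume $O(K^4/\delta^5)\cdot\OPT$
energy.
\end{lemma}

We turn to the dispatcher. Fix an optimal plan for $X$. The rank of a point is the
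rank of its type. Let $Z_\ell$ be the number of points of rank at least $\ell$. A
type $i$ of rank $k$ satisfies $\sum_{\ell\le k}2^\ell E_1\le4E_i$. Therefore
\begin{equation}\label{eq:points}
\sum_{\ell=0}^L b_\ell Z_\ell\le\frac{4\,C(X)}{h}.
\end{equation}
The flushes of level at least $\ell$ divide time into \emph{$\ell$-phases}. Flushes
occur at distinct times, so a point lies in at most two closed $\ell$-phases.

\begin{lemma}\label{lem:mark}
We can mark some phases so that the following hold, where $M_\ell$ is the number of
marked $\ell$-phases.
\begin{itemize}
\item[(i)] $\sum_\ell b_\ell M_\ell\le6\,C(X)$.
\item[(ii)] Suppose that $j$ is committed at level $\ell$ at the end of an unmarked
$\ell$-phase that began at time $u$. Then the plan has a point of rank at least
$\ell$ in $[u,d_j]$.
\end{itemize}
\end{lemma}

The racing index enters the analysis only through the following lemma.

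\begin{lemma}\label{lem:grid}
Fix a level $\ell$. Over all jobs of weight at most $b_\ell$ at this level,
$g_j^\ell$ takes at most $3h^2$ values.
\end{lemma}

\begin{lemma}\label{lem:dispatch}
The dispatcher consumes $O(h/\delta)\cdot C(X)$ energy.
\end{lemma}

\begin{proof}
Let $W$ be the sum of the weights of the jobs at the levels at which they are
committed. Running the jobs costs at most $W$. Every processor except the last one
of each batch runs for at least its break-even time, so waking these processors
also costs at most $W$. It remains to bound $W$ and one wake-up per batch.

\smallskip\noindent\textbf{The weights.}
Jobs committed at level $L$ contribute at most $\bar\eta_rc(X)\le C(X)$. A bucket
$\ell<L$ holds weight at most $2b_\ell$. So a flush of level $\ell$ commits weight at
most $4b_\ell$ from buckets below $L$.

For each flush, of level $\ell$ at time $\tau$, choose a job $j$ in bucket $\ell$
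whose anchor is $\tau$. There are three cases.

\emph{Case 1:} The weight of $j$ exceeds $b_\ell$. Then $\ell=L$, and $j$ pays more
than $b_L$ in the plan. The thresholds of these flushes sum to at most $C(X)$.

\emph{Case 2:} The $\ell$-phase ending at $\tau$ is marked. The thresholds of these
flushes sum to at most $6\,C(X)$.

\emph{Case 3:} Otherwise, Lemma~\ref{lem:mark} gives a point of rank at least $\ell$
at a time $z$ that lies in this phase or in $(\tau,d_j]$. For a fixed point and
level, the former happens at most twice. In the latter situation, $\tau$ is a
multiple of $g=g_j^\ell$, and
\[
0<z-\tau<\lambda_j^\ell+g\le(2/\delta+1)g .
\]
This leaves at most $3/\delta$ choices of $\tau$ for each $g$. By
Lemma~\ref{lem:grid}, there are at most $9h^2/\delta$ choices in all.

Together with~\eqref{eq:points}, the three cases give
\[
W\le C(X)+4\Big(7\,C(X)+\big(2+9h^2/\delta\big)\frac{4\,C(X)}h\Big)
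=O(h/\delta)\cdot C(X).
\]

\noindent\textbf{The batches.}
Fix $\ell$ and let $i=i(\ell)$. The batches of list $\ell$ start at distinct
multiples $\beta_1<\beta_2<\cdots$ of $B_i$. Put $\beta_0=-\infty$. Choose a job $j_n$
of batch $n$ with start limit $\beta_n$. It was committed at a time
$\tau_n\in(\beta_{n-1},\beta_n]$, so the times $\tau_n$ end distinct $\ell$-phases.

At most $M_\ell$ of these phases are marked, and at most $2Z_\ell$ contain a point of
rank at least $\ell$. For every other $n$, Lemma~\ref{lem:mark} gives such a point at
a time $z\in(\tau_n,d_{j_n}]$. Then $\beta_{n-1}<z$ and $\beta_n>z-3B_i$. For a fixed
$z$, this holds for at most four values of $n$. Hence list $\ell$ has at most
$M_\ell+6Z_\ell$ batches.

Since $E_{i(\ell)}\le hb_\ell$, one wake-up per batch costs in total at most
\[
\sum_\ell hb_\ell(M_\ell+6Z_\ell)\le(6h+24)\,C(X).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ub}
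For every $0<\varepsilon\le1$ and every platform with $K$ types and racing index
$\rho$, the above deterministic algorithm, run at speed $1+\varepsilon$, has
competitive factor
\[
O\big(K^6/\varepsilon^5+K^4\sqrt{\log\rho}/\varepsilon^2\big).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:feasible} gives feasibility. By Lemmas~\ref{lem:budget}
and~\ref{lem:dispatch}, one class consumes
$O(K^4/\delta^5+K^2h/\delta^2)\cdot\OPT$ energy. There are at most $K(K+1)$ classes,
and $h\le1+\sqrt{\log_2\rho}$.
\end{proof}

Duplicating a type does not change $\rho$. So for fixed $K\ge2$ and speed
$1+\varepsilon$, Theorems~\ref{thm:lb} and~\ref{thm:ub} show that the optimal factor,
in the worst case over platforms of racing index $\rho$, is
$\Theta(\sqrt{\log\rho})$ as $\rho\to\infty$. This holds for deterministic and for
randomized algorithms.

\subsection{Jobs with Slack or with Long Windows}

For two natural kinds of input, the algorithm needs less.

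\begin{theorem}\label{thm:special}
Let $0<\varepsilon\le1/2$.
\begin{itemize}
\item[(a)] If $c_j\le(1-\varepsilon)w_j\min_is_i$ for every job, then the bound of
Theorem~\ref{thm:ub} holds at speed $1$.
\item[(b)] If $w_j\ge24\max_iB_i/\varepsilon$ for every job, then at speed
$1+\varepsilon$ the algorithm neither preempts nor migrates jobs, and its factor is
$O(K\sqrt{1+\log\rho}/\varepsilon^2)$.
\end{itemize}
For fixed $\varepsilon$, the lower bound $\Omega(\sqrt{\log\rho})$ for two types holds
in both settings.
\end{theorem}

\section{Conclusion}

With a fixed number of processor types and slightly faster processors, deciding
online whether to wait for a fast processor costs a factor
$\Theta(\sqrt{\log\rho})$ in the worst case. The right dependence on $K$ remains
open, as does the problem for arbitrary jobs without extra speed or without
migration. Another question concerns separate busy and standby powers, as
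in~\cite{CKLRW}. If their ratio is at most $\mu$ for every type, running our
algorithm with the standby powers loses an additional factor of at most $\mu$. We do
not know whether this loss can be avoided.

\appendix

\section{Problem Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:lb-alg}]
We bound the expected energy in each of the disjoint intervals $[x_n,x_{n+1})$. In
Case~(1) it is at least $1/(8\sigma R)$.

Consider Case~(2), and suppose that $A_n$ does not occur. Then $\Pi$ spends less than
$1$ in $[x_n,t_n)$. So it wakes no fast processor in this interval. It also keeps
none on throughout $[x_n,x_n+v_n)$, since that would cost $q^{N+1}v_n\ge1$. Hence only
slow processors work on the jobs of round $n$ before $t_n$. They do at most
$\sigma R$ work per unit of energy, so they do less than $1/4$ work.

After $t_n$, the window has $v_n/(2\sigma)$ time left. In this time slow processors
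can give each job at most $v_n/2$ work, which is $1/2$ in total. The round has
workload $1$, so $\Pi$ must wake a fast processor in $[t_n,x_{n+1})$. This happens
with probability at least $1/2$.

Summing over the rounds, the expected energy is at least
\[
\frac u2+\frac{N-u}{8\sigma R}\ge\frac u4+\frac N{8\sigma R}=\frac{R+u}4 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lb-opt}]
Let $J_n=[x_n,x_n+3v_n]$. Since $3v_{n+1}=v_n/(2\sigma)$, we have
$J_{n+1}\subseteq J_n$. In Case~(1), $J_{n+1}$ also lies in the window of round $n$.
So $J_{N+1}$ lies in the windows of all rounds of Case~(1). One fast processor
completes these rounds inside $J_{N+1}$, in time at most $N/\rho\le v_{N+1}$ and at
cost at most $2$.

In a round $n$ of Case~(2), give each job its own slow processor. This costs
$q^n/\rho+1/R\le2/R$. The total energy is at most $2+2u/R$.

Finally, one fast processor needs time $1/\rho\le v_{N+1}$ for a round. Starting at
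the arrival of the round, it finishes before the deadline and before the next round
arrives.
\end{proof}

\section{Online Scheduling}

\subsection{The Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:wait}]
If $Q=0$, every job is heavy on arrival and never waits. Assume $Q>0$. Define the
slack of a job at time $t$ as $d_j-t$ minus the time its remaining work needs on the
slowest eligible type. By~\eqref{eq:slack} it starts at $5\delta w_j$ or more. It
decreases only while the job waits, and then at rate $1$. So the second claim follows
from the first.

Suppose that $j$ is the first job whose waiting time reaches $\delta w_j$. Consider a
time $t$ at which $j$ waited, and a job $x$ running in the same pool at that time.
Then $d_x\le d_j$, and the slack of $x$ gives $d_x-t\ge\delta w_x$. Therefore
\[
a_x\ge d_x-\frac{d_x-t}\delta\ge d_j-\frac{d_j-t}\delta\ge d_j-\frac{w_j}\delta ,
\]
and the window of $x$ lies in $I_j$.

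Let $k$ be the current pool of $j$, and let $G$ be the set used in the latest check of
this pool. No reset of level greater than $k$ has occurred since $j$ arrived. Such a
reset empties pools $0,\dots,k$, and every entry into a pool is followed by a check.
So every job that has shared a pool with $j$ belongs to $G$.

Since $j$ is not heavy in $G$, the jobs $x$ above have total workload at most
$8Qw_j/\delta^2$. While $j$ waits, they are processed at total rate at least
$\gamma Q$. Thus $j$ has waited at most $8w_j/(\gamma\delta^2)\le\delta w_j/2$, a
contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:feasible}]
The jobs of a block have deadlines before the end of the next block. A unit goes to
at most one epoch of each block, and consecutive blocks use different halves of it.
So the processors of every pool stay on, and are used by no other pool, as long as
they are needed. By~\eqref{eq:slack} and Lemma~\ref{lem:wait}, a job that is never
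expelled meets its deadline.

Let $j$ be expelled, and let $p$ be the largest $p_{ij}$ over the batch types. Then
$d_j-t_j\ge p+4\delta w_j$. This follows from Lemma~\ref{lem:wait}, or
from~\eqref{eq:slack} if there are no pool types. Batch types have
$B_i\le\delta w_j$, so $\lambda_j^0\le p+3\delta w_j\le w_j$ and $g_j^0\le\delta w_j$.
Hence the anchor at level $0$ is at least $t_j$.

Both $\lambda_j^\ell$ and $g_j^\ell$ are nonincreasing in $\ell$, and $g_j^{\ell+1}$
divides $g_j^\ell$. So the anchors are nondecreasing in $\ell$, and $j$ is committed
at some level $\ell$ no later than $d_j-\lambda_j^\ell$.

Let $i=i(\ell)$. If $j$ starts at once, it finishes in time because
$\lambda_j^\ell\ge p_{ij}$. Otherwise it joins its list before its start limit,
because $\lambda_j^\ell\ge3B_i$. Its batch then starts by time $d_j-2B_i$ and takes
less than $2B_i$ time.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
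(i) An ineligible type has $s_iw_j<c_j/(1+\delta)$, and the job uses one processor at
a time. So eligible types do at least $\delta c_j/(1+\delta)\ge\delta c_j/2$ of its
work.

(ii) Consider an on-interval of $\cO$ of length $x$ on a batch type $i$. Place points
of type $i$ at both ends and at spacing $B_i$ in between. They cost at most
$2E_i+\psi_ix$. Every window in the class has length at least $B_i$, so a window that
meets the interval contains one of these points. The work done in the interval
therefore pays at most $\eta_is_ix=\psi_ix$. Summing over the on-intervals gives the
first bound. A time lies in windows of jobs of at most two blocks, so each point is
needed for at most two blocks. This gives the second bound.

(iii) An on-interval of type $i$ and length $x$ is counted for at most $3+x/T_i$
cells, and $(3+x/T_i)E_i\le3E_i+\psi_ix$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
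Let $U=\bigcup_{j\in H}I_j$. Let $G'$ be the set of jobs of $G$ whose window lies in
some $I_j$ with $j\in H$. Then $H\subseteq G'$, and all deadlines in $G'$ are at most
$t$.

A minimal subfamily of the intervals $I_j$ that covers $U$ contains each time at most
twice. Summing the heaviness condition over this subfamily gives
$2c(G')\ge(8/\delta)Q|U|$. Hence the work that $\cO$ does on $G'$ with pool types is at
most
\[
S^*|U|\le Q|U|\le\delta\,c(G')/4 .
\]
By Lemma~\ref{lem:offline}(i), it does at least $\delta\,c(G')/4\ge\delta\,c(H)/4$ work
on $G'$ with batch types.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Every expelled job is heavy in $G$. So Lemma~\ref{lem:heavy} gives
$c(X)\le(4/\delta)\sum_{j\in G}y_j$. If $r=0$, then $X$ is empty. Otherwise
\begin{equation}\label{eq:top}
\bar\eta_r\,c(X)\le(4/\delta)\,C(Y(G)).
\end{equation}

For a $k$-period $P$, let $H_P$ be the set of jobs that are expelled in $P$ from pools
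below $k$ and whose deadlines are no later than the end of $P$. Define
\[
F(P)=\min\{E_k,\;\bar\eta_{k-1}\,c(H_P)\},\qquad\text{with }\infty\cdot0=0 .
\]
Let $F_k$ be the sum of $F(P)$ over all $k$-periods.

\smallskip\noindent\textbf{A plan for $X$.}
At each reset, of level $k$ say, place a point of the most efficient type among
$1,\dots,k$. It costs at most $E_k$. Level $k$ was due, so the $k$-period $P$ ending at
this reset has $F(P)=E_k$. Thus the points cost at most $\sum_kF_k$.

For $j\in X$, let $k$ be the highest level of a reset in $[t_j,d_j]$. Such a reset
exists. Indeed, either $j$ was expelled at a reset, or it was expelled from pool $0$,
and then its $1$-period ends by time $d_j$. The job pays at most $\bar\eta_kc_j$.

If $k<r$, then $j\in H_P$ for a $(k+1)$-period $P$ that ends strictly after $d_j$. The
jobs of $H_P$ with deadlines strictly before the end of $P$ have workload at most
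$E_{k+1}/\bar\eta_k$, since otherwise level $k+1$ would have been due earlier. So the
jobs associated with this $k$ and this $P$ pay at most $F(P)$ in total. We obtain
\begin{equation}\label{eq:plan}
C(X)\le2\sum_{k=1}^rF_k+\bar\eta_r\,c(X).
\end{equation}

\noindent\textbf{Bounding $F_k$.}
Take an optimal plan for $Y(G)$ and a $k$-period $P$ with $H_P\neq\emptyset$. Pools
below $k$ are empty when $P$ starts. So the jobs of $H_P$ arrived in $P$, and they are
heavy in the set of jobs that arrived in $P$. By Lemma~\ref{lem:heavy}, the jobs of
$Y(G)$ that arrive in $P$ and have deadlines by its end have workload at least
$\delta\,c(H_P)/4$.

If the closed period contains a point whose type has index at least $k$, that point
costs at least $E_k\ge F(P)$. Otherwise these jobs pay at least $\bar\eta_{k-1}$ per
unit of work, hence at least $\delta F(P)/4$ in total. Resets occur at distinct times,
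since by Lemma~\ref{lem:wait} a job is expelled strictly before its deadline. So a
point is counted for at most two $k$-periods, and a job for at most one. Therefore
$F_k\le(4/\delta)\,C(Y(G))$.

Combining this with~\eqref{eq:top} and~\eqref{eq:plan} proves the lemma, because
$2r+1\le2K$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:budget}]
If the class has no pool type, there are no units and $y_j\ge\delta c_j/2$ for all
$j$. Then Lemma~\ref{lem:offline}(ii) gives $C(X)\le4\,\OPT/\delta$.

Otherwise, let $\Phi$ be the sum of the final budgets of all epochs. By rule (D) and
subadditivity, $C(X)\le\Phi$. The cell budgets of each pool type $i$ also sum to
$\Phi$, so at most $\Phi/E_i$ units of type $i$ are woken. A unit costs at most
\[
2K\gamma(E_i+2T_i\psi_i)=O(K/\delta^4)\cdot E_i .
\]
All units together thus cost $O(K^2/\delta^4)\cdot\Phi$. It suffices to prove
$\Phi=O(K^2/\delta)\cdot\OPT$.

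\smallskip\noindent\textbf{Epochs with $S_0<2S^*$.}
While the budget of such an epoch rises, we have $S<4S^*$. So some current cell $c$,
of some type $i$, has $m_i<4m^*_{i,c}$. Its budget is below $4m^*_{i,c}E_i$ and rises at
the same rate. Hence the budgets of these epochs sum to at most
$4\sum_{i,c}m^*_{i,c}E_i\le12\,\OPT$.

\smallskip\noindent\textbf{Epochs with $S_0\ge2S^*$.}
Such an epoch has $Q\ge S^*$. Suppose that it lies in block $n$. Its final budget is
at most $C(X^+)$ for the last step it attempted. Imagine taking this step and letting
the filter continue with no further arrivals. It then expels a superset of $X^+$. By
Lemma~\ref{lem:filter}, the budget is at most
\[
D_n=(8K/\delta)\,C(Y(G_n)).
\]

Every epoch of the block except the last ends by rule (C). So for some type $i$, the
value of $m_i$ at its end is positive and at least twice the value at its start. Assign
the epoch to such a type, and let $m$ be this final value of $m_i$.

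Among the epochs of the block assigned to type $i$, the value $m$ at least doubles from
one to the next. So at most two of them have $m<4$. For the others, the budget $\theta$
satisfies
\[
\tfrac14mE_i\le(m/2-1)E_i\le\theta\le(m+1)E_i\le\tfrac54mE_i .
\]
Since $\theta\le D_n$, we get $mE_i\le4D_n$, and these budgets sum to at most $10D_n$.
Thus the epochs of block $n$ with $S_0\ge2S^*$ have total budget at most $(12K+1)D_n$.

Summing over the blocks and applying Lemma~\ref{lem:offline}(ii) completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mark}]
Mark an $\ell$-phase, beginning at time $u$, if some job $j$ is committed at level
$\ell$ at its end and $[u,d_j]$ contains no point of rank at least $\ell$. Then (ii)
holds by definition.

Buckets $0,\dots,\ell$ are empty when an $\ell$-phase begins. So every job in these
buckets during the phase was expelled at time $u$ or later. Every window of $X$
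contains a point, and hence no $0$-phase is marked.

Consider a marked $\ell$-phase with $\ell\ge1$, and its job $j$. Bucket $\ell-1$ passed
$j$ on during this phase. We choose a set of witnesses as follows.
\begin{itemize}
\item If the weight of $j$ at level $\ell-1$ exceeds $b_{\ell-1}$, the only witness is
$j$.
\item Otherwise, bucket $\ell-1$ kept jobs of total weight at least $b_{\ell-1}$, all
with deadlines at most $d_j$. Later insertions preserve both properties. The witnesses
are the contents of this bucket when it is next emptied, which happens by the end of
the phase.
\end{itemize}
In both cases the windows of the witnesses lie in $[u,d_j]$. So they pay at least
$\eta_{i(\ell-1)}$ per unit of work, and at least $b_{\ell-1}$ in total.

A job is a witness of the second kind at most once, because it is then committed. It is
a witness of the first kind at most once per level, and each time $b_{\ell-1}$ is at
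most its payment. These thresholds sum to at most twice its payment. Therefore
$\sum_{\ell\ge1}b_{\ell-1}M_\ell\le3\,C(X)$, which gives (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $f=i(L)$. By the choice of $L$, type $f$ has rank exactly $L$. So
$b_\ell\le2^LE_1\le2E_f$.

Let $j$ have weight at most $b_\ell$ at level $\ell$, and let $i=i(\ell')$ with
$\ell\le\ell'\le L$. Then $\eta_fc_j\le\eta_ic_j\le2E_f$. This gives two bounds:
\[
p_{ij}\le\frac{c_j}{s_i}=\frac{s_f}{s_i}\cdot\frac{\eta_fc_j}{\psi_f}
\le2\,\frac{s_f}{s_i}\,B_f,
\qquad
p_{ij}\le\frac{c_j}{s_i}=\frac{\eta_ic_j}{\psi_i}\le2\,\frac{E_f}{E_i}\,B_i .
\]
If $s_i\ge s_f$, the first bound gives $p_{ij}\le2B^{(\ell)}$. Otherwise $\ell'<L$, so
$\eta_f<\eta_i$ and $E_f>E_i$. Then $(i,f)$ is a racing pair, and the smaller of the two
bounds is at most $2\rho B^{(\ell)}$.

Hence $3B^{(\ell)}\le\lambda_j^\ell\le5\rho B^{(\ell)}$. So $g_j^\ell$ takes at most
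$\log_2\rho+3\le3h^2$ values.
\end{proof}

\subsection{Jobs with Slack or with Long Windows}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
(a) The extra speed is used only to obtain~\eqref{eq:slack}. Under the assumption,
\eqref{eq:slack} holds at speed $1$. For the lower bound, take the construction of
Section~\ref{sec:lb} with $\sigma=2$ and halve all workloads. The jobs then satisfy the
assumption. An algorithm of speed $1$ on the new jobs is an algorithm of speed $2$ on
the old ones, and the offline energy does not increase.

(b) Here $w_j>T_i$ for all $i$ and $j$. So there are no pool types, and there are at
most $K$ classes. Every job goes directly to the dispatcher, which runs it without
interruption. Each class has $C(X)\le4\,\OPT/\delta$, as in the proof of
Lemma~\ref{lem:budget}, and Lemma~\ref{lem:dispatch} gives the factor. For the lower
bound, use the construction with an integer $\sigma\ge4/\varepsilon$. Both break-even
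times are at most $q^{-(N+1)}$, and every window is at least $q=6\sigma\ge24/\varepsilon$
times as long.
\end{proof}

\end{document}
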